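# Provable Unlearning with Low-Rank Adapters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A popular way to remove training data from a large model is to freeze its weights and add a low-rank adapter. Retraining generally changes the weights by a full-rank matrix, so it has been unclear whether an adapter can certifiably remove data on which the base was trained, and what rank this takes. We answer both questions. First, we show that if the base carries Gaussian noise, a low-rank adapter correlated with that noise can reproduce the distribution of a full-rank update exactly. Every unlearning method based on isotropic Gaussian output noise can therefore be delivered as an adapter with an unchanged certificate. Second, we determine the optimal rank for strongly convex learning. Deleting a fraction $\eta$ of the data from an $n\times r$ model, $n\ge r$, at accuracy $\alpha$ takes expected rank of order $\min\{r,\ \eta\sqrt{nr}/\alpha,\ \eta r/\alpha^2\}$, up to an additive constant. Our algorithms unlearn exactly, while the lower bound allows approximate unlearning and unlimited storage and computation.

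## 1 Introduction

Pre-trained models are expensive to copy and redeploy, so they are often modified through adapters. In low-rank adaptation (LoRA; Hu et al., 2022), a weight matrix $W$ stays frozen and the model serves $W+L$, where $L$ has small rank. Many variants of a model can then share one base.

This has become a common format for machine unlearning, whose goal is to make a trained model behave as if some of its data had never been used (Cao & Yang, 2015). Methods that fit a low-rank "forgetting" adapter are supported mainly by experiments (Poppi et al., 2024; Cha et al., 2025; Xiao et al., 2026). Exact guarantees are known when the deleted data only ever touched the adapters (Dukler et al., 2023; Chowdhury et al., 2025). For data that trained the base, certified methods typically rewrite every weight (Sekhari et al., 2021; Neel et al., 2021). To our knowledge, no adapter of rank well below full was known to certify more deletions, in the worst case, than training with differential privacy and never updating.

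Our starting point is an idea of Wei et al. (2025). For fine-tuned topic models, they compute the change that deletion calls for in the base, move it into a small trainable head, and release only the noisy merged model. We apply this plan to adapters. The obstacle is that a low-rank matrix cannot even approximate the required change. However, unlearning asks only that the merged weights have the right *distribution*. *We show that a low-rank adapter can produce this distribution exactly, and we find the smallest rank that can do so.*

### 1.1 Overview of Results

Weights are $n\times r$ matrices with $n\ge r$, and $\|\cdot\|$ is the Frobenius norm. A Gaussian matrix is *standard* if its entries are independent $N(0,1)$ variables.

**Main Result 1** (Informal version of Theorems 1 and 2). Let the frozen base be $W=\theta+\sigma G$ with $G$ standard. For any target $\bar\theta$ independent of $G$, one can compute in $O(nr^2)$ operations an adapter $L$ such that
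$$W+L\ \overset{d}{=}\ \bar\theta+\sigma G\qquad\text{and}\qquad \operatorname{rank}L\le 2\Big\lceil \frac{\|\bar\theta-\theta\|}{\sqrt2\,\sigma}\Big\rceil .$$

This requires neither convexity nor any decay in the spectrum of $\bar\theta-\theta$.

**Main Result 2** (Informal version of Theorems 3 and 4). For strongly convex learning on $m$ records at accuracy $\alpha$, the number of records that an adapter of expected rank $k$ can unlearn is
$$\Theta\Big(mk\cdot\max\Big\{\frac{\alpha}{\sqrt{nr}},\ \frac{\alpha^2}{r}\Big\}\Big)$$
for $2\le k\le cr$, where $c>0$ is an absolute constant.

Three conclusions follow. (1) Data that trained a frozen base can be unlearned exactly through an adapter. (2) Deletion capacity grows linearly with the rank. (3) Relaxing exact unlearning to $(\epsilon,\delta)$-unlearning with $\epsilon\le1$ and $\delta\le k/r$ gains only a constant factor.

## 2 Models and Adapters

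### 2.1 Problem Description

A dataset $S$ is a tuple of records, and a forget set $F$ is a set of positions in $S$. For a loss $\ell$ on a closed convex set $\mathcal W\subseteq\mathbb R^{n\times r}$, let $\ell_S$ be the average loss on $S$ and let $\theta(S)$ be its minimizer. Our capacity bounds use the following assumption. Theorems 1 and 2 do not need it.

**Assumption 1.** For every record $x$, the loss $\ell(\cdot,x)$ is differentiable and 1-strongly convex on $\mathcal W$, with gradients of norm at most 1.

Other constants reduce to these by rescaling. One example is *mean estimation*, where $\ell(W,x)=\frac12\|W-x\|^2$, the set $\mathcal W$ is the ball of radius $1/2$, and the records lie in $\mathcal W$.

### 2.2 Low-Rank Adaptation

**Definition 1** (Adapter scheme). An adapter scheme is a pair of randomized algorithms. The learner maps $S$ to a base $W\in\mathbb R^{n\times r}$ and a stored state. The unlearner maps the base, the state and a forget set $F$ (with its records) to an adapter $L\in\mathbb R^{n\times r}$. The *served model* is $\mathcal M(S,F)=W+L$.

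As in Wei et al. (2025), only the merged model is released.

## 3 Unlearning

Two random models are *$(\epsilon,\delta)$-indistinguishable* if every event has probability under either one at most $e^\epsilon$ times its probability under the other, plus $\delta$. We add a rank constraint to the unlearning criterion of Sekhari et al. (2021).

**Definition 2** (Unlearning with rank $k$). Fix $1\le u<m$ and write $\eta=u/m$. Call $(S,F)$ *admissible* if $|S|\le m$ and $|S\setminus F|\ge m-u$. A scheme *$(\epsilon,\delta)$-unlearns $u$ records with accuracy $\alpha$ and rank $k$* if, for every admissible pair:

1. $\mathcal M(S,F)$ and $\mathcal M(S\setminus F,\emptyset)$ are $(\epsilon,\delta)$-indistinguishable;
2. $\mathbb E\|\mathcal M(S,F)-\theta(S\setminus F)\|^2\le\alpha^2$;
3. $\mathbb E\operatorname{rank}L\le k$.

The scheme is *exact* if $\epsilon=\delta=0$. The *deletion capacity* is the largest $u$ attainable for every loss satisfying Assumption 1.

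If $(S,F)$ is admissible, then so is $(S\setminus F,\emptyset)$. Hence the model trained from scratch must also be accurate, as Regehr et al. (2026) advocate. The forget set may depend arbitrarily on the data, but not on the coins of the scheme.

## 4 Learning and Unlearning with a Frozen Base

**Notation.** We write $\|\cdot\|_{\rm op}$ for the operator norm. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

### 4.1 Naive Approaches

Suppose first that the base is a deterministic matrix $W(S)$ and all randomness lies in adapters of rank at most $k$. If $W(S)-W(S\setminus F)$ has rank above $2k$, the unlearned and retrained models lie in disjoint sets. No guarantee with $\delta<1$ is then possible.

One could instead noise the base, take $L$ to be the best rank-$k$ approximation of the update, and let the noise hide the remainder. For a flat spectrum and $k\le r/2$, the remainder keeps at least half of the squared norm of the update. This is only a constant factor better than $L=0$.

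We therefore make the adapter depend on the noise in the base.

### 4.2 Replacing a Full-Rank Shift

For a matrix $\Delta$ with singular values $s_1\ge\dots\ge s_r$, define
$$\chi(\Delta)=\max_i\ \min\{i,\ s_i\sqrt i\}\ \le\ \|\Delta\|.$$

**Theorem 1** (Low-rank coupling). There is a randomized algorithm $\mathrm{Couple}(G,\Delta)$, using $O(nr^2)$ operations, with the following property. For every fixed $\Delta$ and standard $G$, its output $L$ satisfies $G+L\overset d=G+\Delta$, and always
$$\operatorname{rank}L\le\min\big\{2\lceil\|\Delta\|/\sqrt2\rceil,\ 3\chi(\Delta)+2\big\}.$$
Conversely, every random $L$ with $G+L\overset d=G+\Delta$ has $\mathbb E\operatorname{rank}L\ge\chi(\Delta)/(6\pi)$.

**Proof sketch.** The full proof is in Appendix A. Rotate so that $\Delta=\operatorname{diag}(s)$, and suppose $\|\Delta\|^2\le2$. We take $L=\Gamma\Gamma^\top$, where row $i$ of $\Gamma$ is $\sqrt{s_i}\,\omega_i$ for a unit vector $\omega_i\in\mathbb R^2$. The diagonal of $L$ is then correct for any choice of the $\omega_i$, and it remains to hide the off-diagonal entries in the noise.

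Once $\omega_1,\dots,\omega_{i-1}$ are fixed, the entries $L_{ij}$ and $L_{ji}$ with $j<i$ are linear in $\omega_i$. We draw $\omega_i$ from a random walk of Chewi et al. (2022), which takes steps of fixed length and yet preserves the Gaussian law. Larger shifts are handled in equal installments.

### 4.3 Unlearning Algorithm and Guarantees

Call an unlearning method *Gaussian* if it has the following form. Its learner computes weights $\theta$ and a state. Its unlearner computes corrected weights $\bar\theta$ and releases $\bar\theta+\sigma G'$, where $G'$ is a fresh standard matrix and $\sigma>0$ is fixed in advance.

> **Algorithm 1** (Adapter version of a Gaussian method)
>
> *Learning.* Compute and store $\theta$ and the state. Draw an independent standard $G$, store it, and freeze $W=\theta+\sigma G$.
>
> *Unlearning.* Compute $\bar\theta$ as the original method does. Return $L=\sigma\cdot\mathrm{Couple}\big(G,(\bar\theta-\theta)/\sigma\big)$.

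**Theorem 2** (Adapters preserve the certificate). For every $(S,F)$, the model served by Algorithm 1 has the same distribution as the release of the original method, and $\operatorname{rank}L\le2\lceil\|\bar\theta-\theta\|/(\sqrt2\sigma)\rceil$.

*Proof.* Conditionally on $(\theta,\bar\theta)$, the matrix $G$ is standard. Apply Theorem 1. ∎

This covers the Newton step of Sekhari et al. (2021), which needs no retained records, and the non-convex method of Zhang et al. (2024). It also covers the topic-matrix update of Wei et al. (2025), with their final projection applied to the merged weights. Raising $\sigma$ preserves any certificate and lowers the rank bound.

For strongly convex losses, the governing quantity is
$$k^\star=\min\Big\{r,\ \frac{\eta\sqrt{nr}}{\alpha},\ \frac{\eta r}{\alpha^2}\Big\}.$$

**Theorem 3** (Exact unlearning with an adapter). Under Assumption 1, for every $0<\alpha\le1$, there is an exact scheme that unlearns $u$ records with accuracy $\alpha$ and rank $3k^\star+2$. There is also an exact scheme with accuracy $\alpha$ whose adapter always has rank at most $2\lceil\eta\sqrt{2nr}/\alpha\rceil$.

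**Proof sketch.** The full proof is in Appendix B. Run Algorithm 1 with $\theta=\theta(S)$ and $\bar\theta=\theta(S\setminus F)$.

*Indistinguishability.* The served model is distributed as $\theta(S\setminus F)+\sigma G$, which depends only on the retained data.

*Utility and rank.* The choice $\sigma=\alpha/\sqrt{nr}$ gives accuracy $\alpha$, and strong convexity gives $\|\bar\theta-\theta\|\le2\eta$. The last term of $k^\star$ comes from subsampling, and matters only when $n>r/\alpha^2$.

After this update, the pair $(\bar\theta,W+L)$ has the law of a fresh run on $S\setminus F$. Requests can therefore be chained, with their adapters adding, and unlearning remains exact.

## 5 Limits of Unlearning with an Adapter

A different scheme might use data-dependent noise, or prepare its base for likely requests. We show that no such design lowers the order of the rank.

**Theorem 4** (Rank lower bound). There is an absolute constant $c_0>0$ such that the following holds for all $\alpha,\eta\le c_0$ and $\epsilon\le1$. If a scheme for mean estimation $(\epsilon,\delta)$-unlearns $u$ records with accuracy $\alpha$ and rank $k$, then
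$$k+\delta r+1\ \gtrsim\ k^\star .$$

The term $\delta r$ is natural: a scheme may skip a full-rank update that is needed only with probability $\delta$.

**Proof sketch.** The full proof is in Appendix C. We adapt the fingerprinting method from differential privacy (Bun et al., 2014; Dwork et al., 2015), which correlates the error of a model with individual records. A linear correlation is too fragile here, since one large singular value of the adapter can cancel it.

We first pass the error through the map $\varphi(A)=A(I+A^\top A/\tau^2)^{-1}$. This map is bounded in operator norm, is close to the identity on small singular values, and turns a rank-$k$ change into a change of rank at most $2k$.

Now compare each model with the sum of all records. For a model trained without a given record, the transformed discrepancy is strongly correlated with that record. Indistinguishability transfers this correlation to the unlearned model. A single base cannot have such a correlation with all records at once, so the adapter must supply it. We bound how much each unit of rank can supply.

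**Corollary 1** (Deletion capacity). There is an absolute constant $c>0$ such that, for $\alpha\le c_0$, $m\ge1/c_0$, $2\le k\le cr$, $\epsilon\le1$ and $\delta\le k/r$, the deletion capacity is $\Theta\big(mk\max\{\alpha/\sqrt{nr},\ \alpha^2/r\}\big)$, up to rounding.

| Scheme | Rank | Guarantee | Order of deletions when $n\le r/\alpha^2$ |
|---|---|---|---|
| Gaussian mechanism, no update | $0$ | $(\epsilon,\delta)$ | $m\alpha\epsilon/\sqrt{nr\log(1/\delta)}$ |
| Truncated update (Section 4.1) | $k$ | $(\epsilon,\delta)$ | $m\alpha\epsilon/\sqrt{nr\log(1/\delta)}$ |
| Algorithm 1 | $k$, always | exact | $m\alpha k/\sqrt{nr}$ |
| Limit for every scheme | $k$, in expectation | $(\epsilon,\delta)$ | $m\alpha k/\sqrt{nr}$ |

*Table 1: Worst-case deletion capacities in the range of Corollary 1.*

**Corollary 2** (Several layers). Suppose the model consists of $H$ matrices of size $n\times r$. Measure norms over all entries jointly, and measure rank as the average over the $H$ adapters. Then the bound $3k^\star+2$ of Theorem 3 and the lower bound of Theorem 4 hold with constants independent of $H$.

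In particular, square layers of width $n$ need rank of order $n\min\{1,\eta/\alpha\}$ per layer, up to an additive constant, when $\delta\le1/n$.

## 6 Related Works

**Provable unlearning.** Sekhari et al. (2021) introduced deletion capacity. For population risk, Huang & Canonne (2023) determine the capacity of methods based on differential privacy, and Regehr et al. (2026) give nearly tight rates for unrestricted updates. These correspond to the endpoints $k=0$ and $k=r$ of our question. Ullah et al. (2021) obtain exact unlearning from couplings under which the model usually does not change, and our subsampling scheme is an instance of their approach. In Theorem 1 the model does change, and the coupling controls the rank of the change. The impossibility results of Yu et al. (2025) and Radić et al. (2026) restrict the information available to the unlearner, whereas Theorem 4 restricts only its output.

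**Parameter-efficient unlearning.** The closest work is Wei et al. (2025), from which we take the plan of leaving the base untouched and releasing a merged model. Their argument compares two heads written in the coordinates of the same frozen base. We compare against a retrained model that has its own base. Mehta et al. (2022) update selected blocks of parameters under a conditional independence assumption. Prakash et al. (2026) justify adapters in recommender systems by arguing that the retraining update is itself nearly low-rank. We assume no structure of either kind.

**Gaussian fixed-point walks.** Liu et al. (2022) introduced Gaussian-preserving walks for online discrepancy minimization. Chewi et al. (2022) constructed one with unit steps in dimensions two and higher. Lemma 1 below is their walk, and Lemma 2 is a version of the lifting step in these papers. Our addition is to run the walk on the rows of a factor $\Gamma$, so that it hides the quadratic object $\Gamma\Gamma^\top$ everywhere off the diagonal.

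## 7 Conclusion

A low-rank adapter can exactly remove data that trained a frozen base, and for strongly convex learning we have determined the required rank up to constants.

Our results have several limitations. The base must be noised in advance, and neither it nor the adapter may be released separately. The adapter shrinks the update that is stored and served, but not the cost of computing $\bar\theta$. When $n\gg r/\alpha^2$, we attain the optimal rank only in expectation. We leave open exact couplings of rank one, the regime $\epsilon\gg1$, and forget sets chosen after inspecting the served model.

## Appendix A. Precise Description of Couple and Proof of Theorem 1

### A.1 Preliminaries

**Lemma 1** (Chewi et al., 2022). There is a randomized rule that maps $\xi\in\mathbb R^2$ to a unit vector $\omega$ such that $\xi\sim N(0,I_2)$ implies $\xi+2\omega\sim N(0,I_2)$.

*Proof.* The radius $\rho=\|\xi\|$ has density $f(\rho)=\rho e^{-\rho^2/2}$. If $\rho<2$, then with probability $\min\{1,f(2-\rho)/f(\rho)\}$ set $\omega=-\xi/\rho$. This changes the radius to $2-\rho$. For $0\le w<1$,
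$$\log\frac{f(1+w)}{f(1-w)}=\log\frac{1+w}{1-w}-2w\ge0,$$
so this move is always made when $\rho\le1$.

If the move is not made, then $\rho>1$, and we set $\omega=(-\xi+\sqrt{\rho^2-1}\,\xi^\perp)/\rho^2$, where $\xi^\perp$ is $\xi$ rotated by a right angle. This is a unit vector with $\langle\xi,\omega\rangle=-1$, so the radius is unchanged.

The flow from radius $\rho$ to $2-\rho$ has density $\min\{f(\rho),f(2-\rho)\}$, which equals the reverse flow. Hence the law of the radius is preserved. The rule commutes with rotations, so the output is rotation invariant. ∎

**Lemma 2.** Let $M\in\mathbb R^{p\times2}$ satisfy $\|M\|_{\rm op}\le2$. There is a randomized rule, using $O(p)$ operations, that maps $h\in\mathbb R^p$ to a unit vector $\omega\in\mathbb R^2$ such that $h\sim N(0,I_p)$ implies $h+M\omega\sim N(0,I_p)$.

*Proof.* Put $K=M/2$ and $\xi=K^\top h+(I-K^\top K)^{1/2}g$, with a fresh $g\sim N(0,I_2)$. Draw $\omega$ from $\xi$ by Lemma 1. The pair $(h,\xi)$ is jointly Gaussian, with $\xi\sim N(0,I_2)$ and $\mathbb E h\xi^\top=K$. So $h-K\xi$ is independent of $(\xi,\omega)$, and
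$$h+M\omega=(h-K\xi)+K(\xi+2\omega)\overset d=(h-K\xi)+K\xi=h.\qquad∎$$

### A.2 The construction

**Lemma 3** (One round). Let $a_1,\dots,a_r\ge0$ satisfy $a_i\sum_{j<i}a_j\le2$ for all $i$. Given a standard $r\times r$ matrix $G$, one can sample $\Gamma\in\mathbb R^{r\times2}$ in $O(r^2)$ operations so that $G+\Gamma\Gamma^\top-\operatorname{diag}(a)$ is standard.

*Proof.* Row $i$ of $\Gamma$ will be $\sqrt{a_i}\,\omega_i^\top$ for a unit vector $\omega_i$. Thus $G'=G+\Gamma\Gamma^\top-\operatorname{diag}(a)$ has the same diagonal as $G$. Partition the off-diagonal entries of $G$ into the vectors
$$h_i=(G_{i1},\dots,G_{i,i-1},\ G_{1i},\dots,G_{i-1,i}),\qquad 2\le i\le r.$$
Let $\Gamma_{<i}$ consist of the first $i-1$ rows of $\Gamma$. The corresponding entries of $G'$ are
$$h_i'=h_i+M_i\omega_i,\qquad M_i=\sqrt{a_i}\begin{pmatrix}\Gamma_{<i}\\ \Gamma_{<i}\end{pmatrix},$$
and $\|M_i\|_{\rm op}^2\le\|M_i\|^2=2a_i\sum_{j<i}a_j\le4$. Fix $\omega_1$ arbitrarily. For $i=2,\dots,r$, draw $\omega_i$ by applying Lemma 2 to $M_i$ and $h_i$.

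Let $\mathcal F_i$ be generated by the diagonal of $G$, by $h_2,\dots,h_i$, and by the coins used through step $i$. The matrix $M_i$ is $\mathcal F_{i-1}$-measurable, and $h_i$ is independent of $\mathcal F_{i-1}$. By Lemma 2, $h_i'$ is a standard Gaussian vector conditionally on $\mathcal F_{i-1}$. It is also $\mathcal F_i$-measurable. Therefore the diagonal and $h_2',\dots,h_r'$ are independent standard Gaussian vectors. ∎

If $\Delta=0$, Couple returns $0$. Otherwise, write $\Delta=U\operatorname{diag}(s)V^\top$, where $U\in\mathbb R^{n\times r}$ has orthonormal columns and $V$ is orthogonal. Call integers $j\ge0$ and $t\ge1$ *valid* if
$$s_i\sum_{j<l<i}s_l\le2t^2\quad\text{for all }i>j.$$
Two choices are valid:

- $j=0$ and $t=\lceil\|\Delta\|/\sqrt2\rceil$, because $s_is_l\le s_l^2$ for $l<i$.
- $j=\lfloor\chi\rfloor$ and $t=\lceil\chi\rceil$, where $\chi=\chi(\Delta)$. Every $l>j$ exceeds $\chi$, which forces $s_l\le\chi/\sqrt l$. Validity follows from $\sum_{l<i}l^{-1/2}\le2\sqrt i$.

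> **Algorithm 2** ($\mathrm{Couple}(G,\Delta)$)
>
> 1. Take the choice above with the smaller $j+2t$. If $j+2t\ge r$, return $\Delta$.
> 2. Set $a_i=0$ for $i\le j$ and $a_i=s_i/t$ for $i>j$. Set $G_0=U^\top GV$.
> 3. For $q=1,\dots,t$, draw $\Gamma_q$ from $G_{q-1}$ by Lemma 3, and set $G_q=G_{q-1}+\Gamma_q\Gamma_q^\top-\operatorname{diag}(a)$.
> 4. Return $L=U\big(\operatorname{diag}(s_1,\dots,s_j,0,\dots,0)+\sum_q\Gamma_q\Gamma_q^\top\big)V^\top$.

The rank is at most $j+2t$, which gives both rank bounds. The SVD and the matrix products cost $O(nr^2)$, and the $t<r$ rounds cost $O(r^3)$. If step 4 is reached, then
$$G+L-\Delta=UG_tV^\top+(I-UU^\top)G.$$
The matrix $G_0$ is standard and independent of $(I-UU^\top)G$. By Lemma 3 and induction, so is $G_t$. The right side therefore has the law of $UG_0V^\top+(I-UU^\top)G=G$.

### A.3 The converse

Fix $i$. Compress $G$ and $G+L$ to the top $i$ left and right singular vectors of $\Delta$, and let $A$ and $A'$ be the symmetric parts of the resulting $i\times i$ matrices. Then $A'\overset d=A+\operatorname{diag}(s_1,\dots,s_i)$ and $\operatorname{rank}(A'-A)\le2\operatorname{rank}L$.

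Let $\psi(A)=\operatorname{tr}\arctan(A/\sqrt i)$. By interlacing, the eigenvalue counting functions of $A$ and $A'$ differ by at most $\operatorname{rank}(A'-A)$. Since $\arctan$ has total variation $\pi$, we get $\psi(A')-\psi(A)\le2\pi\operatorname{rank}L$.

Put $y=\min\{s_i,\sqrt i\}$. Monotonicity of eigenvalues gives $\mathbb E\psi(A')\ge\mathbb E\psi(A+yI)$. A uniformly chosen eigenvalue $\lambda$ of $A$ has $\mathbb E\lambda=0$ and $\mathbb E\lambda^2=(i+1)/2\le i$. For $0\le z\le y$, Jensen's inequality gives
$$\frac{d}{dz}\mathbb E\psi(A+zI)=\sqrt i\ \mathbb E\frac1{1+(\lambda+z)^2/i}\ge\frac{\sqrt i}3 .$$
Thus $2\pi\,\mathbb E\operatorname{rank}L\ge y\sqrt i/3$. Maximizing over $i$ completes the proof of Theorem 1. ∎

## Appendix B. Proof of Theorem 3

For datasets $S,S'$ with minimizers $\theta,\theta'$, strong convexity and the two first-order optimality conditions give
$$\|\theta-\theta'\|^2\le\langle\nabla\ell_{S'}(\theta)-\nabla\ell_{S'}(\theta'),\theta-\theta'\rangle\le\langle\nabla\ell_{S'}(\theta)-\nabla\ell_S(\theta),\theta-\theta'\rangle .$$
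Hence
$$\|\theta-\theta'\|\le\|\nabla\ell_{S'}(\theta)-\nabla\ell_S(\theta)\|.\tag{1}$$
An admissible pair has $|F|/|S|\le\eta$. For $S'=S\setminus F$, the right side of (1) equals $\frac{|F|}{|S|}\|\nabla\ell_{S'}(\theta)-\nabla\ell_F(\theta)\|\le2\eta$.

*Gaussian scheme.* Use Algorithm 1 with $\theta=\theta(S)$, $\bar\theta=\theta(S\setminus F)$ and $\sigma=\alpha/\sqrt{nr}$. By Theorem 2, both $\mathcal M(S,F)$ and $\mathcal M(S\setminus F,\emptyset)$ are distributed as $\theta(S\setminus F)+\sigma G$. The scheme is exact, its mean squared error is $\alpha^2$, and its rank is always at most $2\lceil\eta\sqrt{2nr}/\alpha\rceil$.

*Subsampling scheme.* The learner draws $\lceil\alpha^{-2}\rceil$ independent uniform positions of $S$ and freezes the minimizer on that sample. The unlearner redraws, uniformly from $S\setminus F$, each position that fell in $F$. It returns the difference between the new and old minimizers. The new positions are independent and uniform on $S\setminus F$, so the scheme is exact. By (1), its mean squared error is at most $1/\lceil\alpha^{-2}\rceil\le\alpha^2$. The adapter is nonzero with probability at most $2\eta/\alpha^2$, so its expected rank is at most $2\eta r/\alpha^2$.

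Plain retraining has rank at most $r$. The best of these three schemes has rank at most $3k^\star+2$. ∎

## Appendix C. Lower Bound Proofs

### C.1 Preliminaries

We use two standard facts. A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $s$ with probability at most $e^{-s^2/2}$ (Boucheron et al., 2013, Theorem 5.6). A standard $p\times q$ matrix $G$ has $\mathbb E\|G\|_{\rm op}\le\sqrt p+\sqrt q$ (Vershynin, 2018, Theorem 7.3.1).

Below, $\zeta$ and $\zeta'$ denote nonnegative variables with tails at most $e^{-s^2/2}$. For $p\ge q$ and $y\ge0$ we then have
$$\|G\|_{\rm op}\le2\sqrt p+\zeta,\qquad \mathbb E(\zeta-y)_+^2\le2e^{-y^2/2}.\tag{2}$$

**The random records.** Let $G_0,\dots,G_N$ be independent standard $n\times r$ matrices, and set
$$X_i=G_0+G_i,\qquad Y=\sum_{i=1}^NX_i,\qquad Z_i=X_i-\frac Y{N+1},\qquad v=1+\frac1N .$$
Write $X=(X_1,\dots,X_N)$, and let $X_{-i}$ omit $X_i$. In each matrix entry, $X$ has covariance $\Sigma=I+\mathbf 1\mathbf 1^\top$ and $Z=\Sigma^{-1}X$. Thus $\operatorname{Cov}(Z,X)=I$ and $\operatorname{Cov}(Z)=I-\mathbf 1\mathbf 1^\top/(N+1)\preceq I$. Consequently:

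- $Z_i$ is independent of $X_{-i}$, and $\sqrt v\,Z_i$ is standard.
- $X_i=vZ_i+(Y-X_i)/N$.
- The entries of $(Y-X_i)/N$ and of $\sum_iZ_i=Y/(N+1)$ have variance at most 1.
- $(Z_1,\dots,Z_N)$ is the image of a standard Gaussian vector under a linear contraction.

**The bounded map.** For $\tau>0$, let $P_A=(I+AA^\top/\tau^2)^{-1}$, $Q_A=(I+A^\top A/\tau^2)^{-1}$ and $\varphi(A)=AQ_A=P_AA$. The SVD shows that $\|\varphi(A)\|_{\rm op}\le\tau/2$ and $\|\varphi(A)\|\le\|A\|$. It also shows that $I-P_A$ and $I-Q_A$ are positive semidefinite, with trace at most $\|A\|^2/\tau^2$. Expanding $P_AA-BQ_B=P_A(AQ_B^{-1}-P_A^{-1}B)Q_B$ gives
$$\varphi(A)-\varphi(B)=P_A(A-B)Q_B-\tau^{-2}\varphi(A)(A-B)^\top\varphi(B).\tag{3}$$
In particular, $\operatorname{rank}(\varphi(A)-\varphi(B))\le2\operatorname{rank}(A-B)$.

The next lemma controls the base, which may depend on the records in any way.

**Lemma 4.** For an $r\times r$ matrix $M$, let $d(M)$ be its Frobenius distance to the set $\{M':\|M'\|_{\rm op}\le3\sqrt r\}$. Then, with $\Psi$ ranging over $n\times r$ matrices,
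$$\mathbb E\sup_{\|\Psi\|_{\rm op}\le1/2}\ \sum_{i=1}^Nd(Z_i^\top\Psi)^2\lesssim N+nr .$$

*Proof.* Let $f(\Psi)=(\sum_id(Z_i^\top\Psi)^2)^{1/2}$, which is convex in $\Psi$. By the volume argument, the unit ball of the operator norm contains a $\frac12$-net $\mathcal N$ of size at most $5^{nr}$. Every point of that ball equals $\sum_{j\ge0}2^{-j}\Psi_j$ for some $\Psi_j\in\mathcal N$. So the ball of radius $\frac12$ lies in the convex hull of $\mathcal N$, and it suffices to bound $\max_{\mathcal N}f$.

Fix $\Psi\in\mathcal N$ and write $\Psi=UM$, where $U$ has $r$ orthonormal columns and $\|M\|_{\rm op}\le1$. The $r\times r$ matrix $\sqrt v\,Z_i^\top U$ is standard, so (2) gives
$$\mathbb E\,d(Z_i^\top\Psi)^2\le r\,\mathbb E(\zeta-\sqrt r)_+^2\le2re^{-r/2}\le2 .$$
Hence $\mathbb Ef(\Psi)\le\sqrt{2N}$. Moreover, $f(\Psi)$ is 1-Lipschitz in $(Z_1,\dots,Z_N)$. Concentration and a union bound give $\Pr[\max_{\mathcal N}f>\sqrt{2N}+s]\le5^{nr}e^{-s^2/2}$. Integrating this tail proves the lemma. ∎

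### C.2 Fingerprinting against low-rank changes

Write $\overline{\mathbb E}$ for the expectation averaged over $i\in\{1,\dots,N\}$. In the following statement, $W_0$ plays the role of the base, $W_i$ the unlearned model, and $R_i$ the retrained model.

**Proposition 1.** Let $b\ge1$. Suppose random $n\times r$ matrices $W_0,W_1,\dots,W_N,R_1,\dots,R_N$ satisfy:

- (a) $(R_i,X_{-i})$ is independent of $Z_i$ for each $i$;
- (b) $\overline{\mathbb E}\|R_i-(Y-X_i)\|^2\le b^2nr$;
- (c) $\Pr[(X,W_i)\in O]\le e\Pr[(X,R_i)\in O]+\delta$ for each $i\ge1$ and each measurable $O$;
- (d) $\overline{\mathbb E}\operatorname{rank}(W_i-W_0)\le k$.

Then $\kappa=1+2k+\delta r$ satisfies
$$1\lesssim\frac bN+\frac\kappa r+\frac{b\kappa}{\sqrt{nr}}+b\sqrt{\frac{\kappa}{Nr}} .$$

*Proof.* We may assume $\delta\le1/4$, since otherwise $\kappa/r\ge1/4$. Take $\tau=\Lambda b\sqrt n$, where $\Lambda\ge1$ is an absolute constant fixed in Step 1.

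*Step 1: the retrained model.* Let $A_i=Y-R_i$. Then $A_i=vZ_i+B_i$, where
$$B_i=(Y-X_i-R_i)+(Y-X_i)/N .$$
By (a), $B_i$ is independent of $Z_i$. By (b), $\overline{\mathbb E}\|B_i\|^2\le4b^2nr$. Dropping the index, (3) gives
$$\langle Z,\varphi(A)\rangle=\langle Z,\varphi(B)\rangle+v\langle Z,P_AZQ_B\rangle-v\tau^{-2}\langle Z,\varphi(A)Z^\top\varphi(B)\rangle .$$
Since $Z-P_AZQ_B=(I-P_A)Z+P_AZ(I-Q_B)$, the trace bounds give
$$\big|\|Z\|^2-\langle Z,P_AZQ_B\rangle\big|\le\|Z\|_{\rm op}^2(\|A\|^2+\|B\|^2)/\tau^2 .$$
Also $|\langle Z,\varphi(A)Z^\top\varphi(B)\rangle|\le\|Z^\top\varphi(A)\|\,\|Z^\top\varphi(B)\|\le\|Z\|_{\rm op}^2\|A\|\|B\|$. As $v\le2$,
$$|\langle Z,\varphi(A)\rangle-nr|\le\big|v\|Z\|^2-nr\big|+|\langle Z,\varphi(B)\rangle|+2\|Z\|_{\rm op}^2(\|A\|+\|B\|)^2/\tau^2 .$$

The first term has mean at most $\sqrt{2nr}$, because $v\|Z\|^2$ is chi-squared with $nr$ degrees of freedom. The second has mean at most $\tau\sqrt r/2$, by independence. For the third, use $\|A\|\le\|B\|+2\sqrt r\|Z\|_{\rm op}$, independence and (2). Its averaged mean is at most $Cb^2n^2r/\tau^2=Cnr/\Lambda^2$, where $C$ does not depend on $\Lambda$. Fix $\Lambda$ so that $C/\Lambda^2\le1/12$. Then
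$$\overline{\mathbb E}\,|\langle Z_i,\varphi(A_i)\rangle-nr|\le2\tau\sqrt r+nr/12.\tag{4}$$

Identity (3) also gives $\|\varphi(A)-\varphi(B)\|_{\rm op}\le\frac52\|Z\|_{\rm op}$. Conditioning on $B$ and factoring $\varphi(B)$ as in Lemma 4, we obtain from (2)
$$\|Z^\top\varphi(A)\|_{\rm op}\le\|Z^\top\varphi(B)\|_{\rm op}+\tfrac52\|Z\|_{\rm op}^2\le\tfrac\tau2(2\sqrt r+\zeta)+20n+5\zeta'^2 .$$
With $\beta=\tau\sqrt r+20n$, and since $\tau\ge1$, this yields
$$\mathbb E\big(\|Z_i^\top\varphi(A_i)\|_{\rm op}-\beta\big)_+^2\lesssim\tau^2.\tag{5}$$

*Step 2: the unlearned model.* Let $p$ and $q$ be densities of $(X,W_i)$ and $(X,R_i)$ with respect to a common measure. Using a fresh coin, define an event $\Omega_i$ whose conditional probability is $\min\{1,eq/p\}$, evaluated at $(X,W_i)$. By (c), $\Pr[\Omega_i^c]=\int(p-eq)_+\le\delta$. For every function $g\ge0$,
$$\mathbb E[g(X,W_i)\mathbf 1_{\Omega_i}]=\int g\min\{p,eq\}\le e\,\mathbb E\,g(X,R_i).\tag{6}$$
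Set $\Phi=\varphi(Y-W_0)$ and $\Phi_i=\mathbf 1_{\Omega_i}\varphi(Y-W_i)$. By (4) and (6),
$$\overline{\mathbb E}\langle Z_i,\Phi_i\rangle\ge(1-\delta)nr-e\,(2\tau\sqrt r+nr/12)\ge nr/2-6\tau\sqrt r.\tag{7}$$
By (5) and (6), the excess $D_i=(\|Z_i^\top\Phi_i\|_{\rm op}-\beta)_+$ satisfies $\mathbb ED_i^2\lesssim\tau^2$.

Let $J_i=\operatorname{rank}(\Phi_i-\Phi)$. We always have $J_i\le r$, and on $\Omega_i$ identity (3) gives $J_i\le2\operatorname{rank}(W_i-W_0)$. Hence $\overline{\mathbb E}J_i\le\kappa$ and $\overline{\mathbb E}J_i^2\le r\kappa$.

*Step 3: the base.* The matrix $\Phi$ does not depend on $i$, and $\|\Phi\|\le\tau\sqrt r/2$. Therefore
$$\overline{\mathbb E}\langle Z_i,\Phi\rangle\le\frac{\tau\sqrt r}{2N}\,\mathbb E\Big\|\sum_iZ_i\Big\|\le\frac{\tau r\sqrt n}{2N}.\tag{8}$$

*Step 4: the adapter.* Let $\Pi_i$ be the orthogonal projection onto the row space of $\Phi_i-\Phi$. Its trace is $J_i$ and its Frobenius norm is $\sqrt{J_i}$. So
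$$\begin{aligned}\langle Z_i,\Phi_i-\Phi\rangle&=\operatorname{tr}(Z_i^\top\Phi_i\Pi_i)-\operatorname{tr}(Z_i^\top\Phi\,\Pi_i)\\&\le J_i(\beta+D_i)+3\tau\sqrt r\,J_i+\tau\sqrt{J_i}\ d(Z_i^\top\Phi/\tau).\end{aligned}$$
By Cauchy–Schwarz, $\overline{\mathbb E}J_iD_i\lesssim\tau\sqrt{r\kappa}$. Since $\|\Phi/\tau\|_{\rm op}\le\frac12$, Cauchy–Schwarz and Lemma 4 give
$$\overline{\mathbb E}\big[\sqrt{J_i}\,d(Z_i^\top\Phi/\tau)\big]\lesssim\sqrt{\kappa(1+nr/N)}.$$
Using $\kappa\ge1$, we conclude that
$$\overline{\mathbb E}\langle Z_i,\Phi_i-\Phi\rangle\lesssim\kappa n+\kappa\tau\sqrt r+\tau\sqrt{\kappa nr/N}.\tag{9}$$

Combining (7), (8) and (9),
$$nr\lesssim\frac{\tau r\sqrt n}{N}+\kappa n+\kappa\tau\sqrt r+\tau\sqrt{\frac{\kappa nr}N}.$$
Substitute $\tau=\Lambda b\sqrt n$ and divide by $nr$. ∎

### C.3 Proof of Theorem 4

Take $N=\min\{n,\lfloor m/u\rfloor\}$. Let $\bar X_i$ be the projection of $X_i$ onto the Frobenius ball of radius $3\sqrt{nr}$. Concentration gives $\|X_i\|\le\sqrt2(\sqrt{nr}+\zeta)$, so $\mathbb E\|X_i-\bar X_i\|^2\le4e^{-nr/2}$ by (2). Thus
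$$\mathbb E\Big\|\sum_{j\ne i}(X_j-\bar X_j)\Big\|^2\le4n^2e^{-nr/2}\lesssim1.\tag{10}$$

The records $x_i=\bar X_i/(6\sqrt{nr})$ have norm at most $1/2$. Let $S$ consist of $u$ copies of each $x_i$, followed by $m-Nu$ zeros. Let $F_i$ be the positions of the copies of $x_i$. With $\lambda=6\sqrt{nr}\,(m-u)/u$, we have $\lambda\,\theta(S\setminus F_i)=\sum_{j\neq i}\bar X_j$.

Run the learner once on $S$ to obtain $W$. From that same state, run the unlearner on each $F_i$ to obtain $L_i$. Define
$$W_0=\lambda W,\qquad W_i=\lambda(W+L_i),\qquad R_i=\lambda\,\mathcal M(S\setminus F_i,\emptyset),$$
where each $R_i$ uses fresh coins. We check the conditions of Proposition 1:

- (a) holds because $R_i$ depends only on $X_{-i}$ and its coins.
- (b) holds with $b=C(1+\alpha/\eta)$ for an absolute constant $C\ge1$, by (10) and accuracy on $(S\setminus F_i,\emptyset)$.
- (c) is indistinguishability for each fixed $X$, averaged over $X$.
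- (d) is the rank constraint.

We have $1/N\le1/n+2\eta$. Since $\kappa\ge1$ and $n\ge r$, both $b/n$ and $b\sqrt{\kappa/(nr)}$ are at most $b\kappa/\sqrt{nr}$. Proposition 1 therefore gives
$$1\lesssim b\eta+\frac\kappa r+\frac{b\kappa}{\sqrt{nr}}+b\sqrt{\frac{\kappa\eta}r}.$$
The first term equals $C(\eta+\alpha)\le2Cc_0$, so it can be absorbed into the left side when $c_0$ is small. One of the other three terms must then be bounded below by a constant, which means
$$\kappa\gtrsim\min\Big\{r,\ \frac{\sqrt{nr}}b,\ \frac r{b^2\eta}\Big\}.$$
If $\alpha\ge\eta$, then $b\le2C\alpha/\eta$, and this minimum is $\gtrsim k^\star$. If $\alpha<\eta$, then $b\le2C$, and the minimum is $\gtrsim r\ge k^\star$. ∎

### C.4 Proofs of the corollaries

*Proof of Corollary 1.* With rank $k$, the Gaussian scheme of Appendix B handles every $u\le m\alpha\lfloor k/2\rfloor/\sqrt{2nr}$. The subsampling scheme handles every $u\le mk\alpha^2/(2r)$.

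Conversely, suppose $u\le c_0m$ records can be unlearned. Theorem 4 gives $k^\star\lesssim k$. For small $c$ this excludes $k^\star=r$, so $\eta\lesssim k\max\{\alpha/\sqrt{nr},\alpha^2/r\}$. The right side is at most $c\,c_0$, so for small $c$ we also get $\eta<c_0/2$. This rules out $u=\lfloor c_0m\rfloor$. It then rules out every larger $u$, because a scheme for $u$ records also works for fewer. ∎

*Proof of Corollary 2.* For the upper bound, run Algorithm 1 on each layer with independent noise and $\sigma=\alpha/\sqrt{Hnr}$. By Cauchy–Schwarz, the changes in the layers have average norm at most $2\eta/\sqrt H$. The average rank is thus at most $2+2\sqrt2\,\eta\sqrt{nr}/\alpha$. The other two schemes are unchanged.

For the lower bound, build the records of Section C.3 independently in each layer, divide them by $\sqrt H$, and multiply $\lambda$ by $\sqrt H$. Conditions (a) and (c) hold in every layer. Conditions (b) and (d) hold on average over the layers, with the same $b$ and $k$. By Markov's inequality, some layer satisfies both with $3b^2$ and $3k$ in their place. Apply Proposition 1 to that layer and finish as in Section C.3. ∎
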